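# Differentially Private Čech and Vietoris–Rips Persistence in Any Ambient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Kim, Sohn and Awan showed that the sensitivity of the Čech persistence diagram does not decrease with the sample size, and they privatized a smoothed diagram instead. We show that the Čech and Vietoris–Rips diagrams themselves can be released at the optimal rate, however large the ambient dimension $d$ is. Our $\epsilon$-differentially private mechanism runs in polynomial time and returns an approximate copy of the data up to isometry. Its error at each point is controlled by the distance to measure at that point. For distributions of intrinsic dimension $b$, we prove that the private minimax rate for diagrams of positive degree is, up to logarithmic factors,
$$(n\epsilon)^{-1/b}\min\{d,\sqrt{n\epsilon}\}^{(1/b-1/2)_+}.$$
For $b\ge2$ and fixed $\epsilon$ this is the non-private rate, even when $d$ is so large that the support cannot be located privately at all. Under approximate privacy the rate is $(n\epsilon)^{-1/b}$ for every $b$. In general metric spaces, pure privacy forces a polynomially slower rate.

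## 1 Introduction

Persistent homology describes a point cloud by growing balls around its points and recording when holes appear and disappear. It is most useful for data with many coordinates but few degrees of freedom. Chazal et al. (2015) made this precise: the persistence diagram of a $b$-dimensional support can be estimated at rate $(\log n/n)^{1/b}$, whatever the ambient space. Such data are often personal records, so one would like the same guarantee under differential privacy (DP; Dwork et al., 2006).

Kang et al. (2023) began the study of private topological data analysis. They proved that one record can move the Čech diagram by a constant. They therefore privatized the diagram of the $L^1$ distance to measure (DTM) at a fixed resolution, with estimation error $\tilde O_p(1/(n\epsilon)+n^{-1/d})$. This leaves open how accurately the ordinary diagrams can be released, and whether anything is possible when $d$ is large. Vishwanath and Hehir (2025) treat a different model, random dot-product graphs under local privacy.

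One might compute the diagram from private synthetic data. Wasserstein guarantees for such data are known (Boedihardjo et al., 2024), including versions that adapt to low-dimensional structure (He et al., 2023; He, 2026; Zare Moayedi et al., 2026). However, these methods locate the data in $\mathbb R^d$, and locating a support under $\epsilon$-DP requires $n\epsilon\gg d$. Wasserstein accuracy also does not control Čech diagrams.

**Our Contributions:** A persistence diagram depends only on pairwise distances. We show that releasing the data up to isometry is much cheaper than locating them.

- We give a polynomial-time $\epsilon$-DP mechanism that approximates all pairwise distances of an arbitrary data set (Theorem 6). The error is controlled by the DTM at vanishing resolutions, uniformly in $d$. A single release yields the Čech and Vietoris–Rips diagrams in all degrees.
- Under $(\epsilon,\delta)$-DP, the error at a point is at most a polylogarithmic multiple of the distance to its $\mathrm{polylog}/\epsilon$-th nearest neighbour (Theorem 7).
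- We determine the minimax rates jointly in $n$, $\epsilon$ and $d$, up to logarithms (Theorem 8). The pure DP mechanism attains its rate without knowing $b$.
- We show that these rates fail if the support must be located, or if the metric is not Euclidean (Proposition 9).

| Target | Privacy | Rate, up to logarithms |
|---|---|---|
| Diagram | none (Chazal et al., 2015) | $n^{-1/b}$ |
| Diagram | $(\epsilon,\delta)$-DP | $(n\epsilon)^{-1/b}$ |
| Diagram, $b\ge2$ | $\epsilon$-DP | $(n\epsilon)^{-1/b}$ |
| Diagram of positive degree, $b<2$ | $\epsilon$-DP | $(n\epsilon)^{-1/b}\min\{d,\sqrt{n\epsilon}\}^{1/b-1/2}$ |
| Support, in Hausdorff distance | $\epsilon$-DP | at least $\min\{1,d/(n\epsilon)\}^{1/b}$ |

Several of our tools are borrowed. Counting points in boxes after a random projection is standard in private clustering (Nissim et al., 2016), and the shifted grids are from Chan (1998). Kenthapadi et al. (2013) estimate distances from noisy projections under a weaker notion of adjacency. Encoding a metric by displacements along a hierarchy comes from metric compression (Indyk and Wagner, 2017). Our robust centre adapts the weights of FriendlyCore (Tsfadia et al., 2022), and the lower bounds use the packing method (Hardt and Talwar, 2010).

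Two further ideas give the sharp rate. Each cluster releases a number of random coordinates proportional to its population. The most populous clusters are also perturbed in a space just large enough to hold their span, and that span is never revealed.

**Organization:** Section 2 gives background. Section 3 introduces the local summaries that we release and bounds their sensitivity. Section 4 presents the mechanisms, their accuracy and the lower bounds. Section 5 discusses limitations. The proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We write $|x|$ for the Euclidean norm and $B(x,r)$ for a closed ball. A data set $D$ consists of $n\ge2$ points in the unit ball of $\mathbb R^d$, counted with multiplicity. Throughout, $0<\epsilon\le1$. A parameter $\gamma\in(0,1/2]$ serves as both the failure probability and the finest resolution, and $L=\lceil\log_2(n/\gamma)\rceil\ge2$. We write $A\preceq B$ if $A\le L^CB$ for an absolute constant $C$. The symbol $\lesssim$ hides constants depending only on the parameters $a,b,q$ introduced below.

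### 2.1 Persistence Diagrams and the Distance to a Measure

In the Čech filtration of a compact Euclidean set $X$, a finite subset enters at the radius of its smallest enclosing ball. In the Vietoris–Rips filtration it enters at half its diameter. Fix either filtration and a coefficient field. We write $\mathcal P_q(X)$ for the diagram in degree $q$ and $\mathrm d_B$ for the bottleneck distance.

For $0<m\le1$, the empirical $L^1$-DTM (Chazal et al., 2011; Kang et al., 2023) is
$$\mathrm{dtm}_m(x)=\frac1m\int_0^m\inf\{r: B(x,r)\text{ contains at least }un\text{ points of }D\}\,du .$$
It is $1$-Lipschitz in $x$, and it is at most $r$ if $B(x,r)$ contains at least $mn$ data points. Conversely,
$$B(x,r)\text{ contains at most }mn/2\text{ data points}\quad\Longrightarrow\quad r\le2\,\mathrm{dtm}_m(x).\tag{2.1}$$

### 2.2 Stability of Persistence Diagrams

A *correspondence* between $X$ and $Y$ is a subset of $X\times Y$ that projects onto both factors. Its *distortion* is the supremum of $\big||x-x'|-|y-y'|\big|$ over its elements $(x,y)$ and $(x',y')$. The Gromov–Hausdorff distance is half the infimum of the distortions.

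We use two results of Chazal et al. (2014). First, for compact subsets of one Euclidean space, $\mathrm d_B(\mathcal P_q(X),\mathcal P_q(Y))$ is at most the Hausdorff distance $d_H(X,Y)$ (their Theorems 5.2 and 5.6). Second, suppose a correspondence between finite sets, read in either direction, sends every simplex present at time $r$ to simplices present at time $r+\alpha$. Then the diagrams are within $\alpha$ (their Proposition 4.2 and Theorem 2.3).

**Lemma 1.** *If finite subsets $X,Y$ of Euclidean spaces admit a correspondence of distortion $\alpha$, then $\mathrm d_B(\mathcal P_q(X),\mathcal P_q(Y))\le\alpha$ for every $q$ and both filtrations.*

### 2.3 Differential Privacy

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(D')\in S)+\delta$ for all measurable $S$ and all $D,D'$ differing in one record. The case $\delta=0$ is called $\epsilon$-DP, or pure DP.

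We use adaptive composition, post-processing, group privacy and the following standard facts (McSherry and Talwar, 2007; Dwork and Roth, 2014).

- Laplace noise of scale $s$, added to a vector of $\ell_1$-sensitivity $\Delta$, gives $(\Delta/s)$-DP.
- Sampling from a density proportional to $e^{u}$, where $u$ has sensitivity $\Delta$ in supremum norm, gives $2\Delta$-DP.
- For $\epsilon<1$, two Gaussian vectors with identity covariance satisfy the $(\epsilon,\delta)$ inequality if their means are less than $\epsilon/\sqrt{2\log(1.25/\delta)}$ apart.

## 3 Sensitivity of Local Summaries

We first group the data into overlapping clusters at all scales. We then define two summaries of the clusters, each with small sensitivity relative to the diameter of the cluster.

Let $C_1,C_2,C_3$ be sufficiently large absolute integers, chosen in this order. Put
$$p=C_1L,\qquad\Lambda=5(p+1),\qquad s_j=2\Lambda^{2-j},\qquad J=\min\{j:s_j\le\gamma\},\qquad\Gamma=(J+1)(p+1),$$
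$$k=L^{C_2}/\epsilon,\qquad m_0=6k/n,\qquad M=\min\{d,\lfloor m_0^{-1/2}\rfloor\},\qquad\Theta=L^{C_3}.$$
Thus $p,\Lambda,J,\Gamma\preceq1$. We assume $m_0\le1$. Otherwise our mechanisms output a single point.

### 3.1 Cells and Their Counts

Let $\Pi x=p^{-1}(\langle h_i,x\rangle)_{i\le p}$, where the $h_i$ are independent standard Gaussian vectors. This crude projection is used only to form clusters.

For $0\le j\le J$, a *cell of level $j$* is a half-open cube that meets $[-1,1]^p$ and belongs to one of the $p+1$ grids
$$s_j\Big(\mathbb Z^p+\tfrac i{p+1}(1,\dots,1)\Big),\qquad 0\le i\le p.$$
Each point lies in at most $\Gamma$ cells. For a cell $Q$, let $s_Q$ be its side and $D_Q=\{x\in D:\Pi x\in Q\}$. Let $n_Q=|D_Q|$, and let $c_Q\in\mathbb R^d$ be the mean of $D_Q$, or $0$ if $D_Q$ is empty.

The noisy count of a level-$j$ cell is
$$\tilde n_Q=n_Q+\mathrm{Lap}(6\Gamma/\epsilon)-\frac{2j+1}{2J+2}\,k,$$
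with independent noise for each cell. The offset keeps the noisy counts monotone under inclusion. The following notions depend only on these counts.

- $Q$ is *active* if $\tilde n_Q\ge k$. Its *budget* is then $t_Q=\min\{M,\lfloor\tilde n_Q/k\rfloor\}$.
- An active cell is *heavy* if $t_Q=M$, and *light* otherwise.
- An active cell is *terminal* if it meets no active cell of the next level.
- An *edge* is a pair $e=(Q,P)$ of active cells on consecutive levels with $Q\subset P$. We put $s_e=s_Q$ and $t_e=t_Q$, and we call $e$ heavy or light according to $Q$.
- The counts are *admissible* if some cell is active, $\sum_{Q\text{ active}}\tilde n_Q\le\Gamma n$, and $\sum_{Q:(Q,P)\text{ an edge}}\tilde n_Q\le2(p+1)\tilde n_P$ for every active $P$.

Let $\mathcal E$ be the event that
$$|z|/p\le\|\Pi z\|_\infty\le|z|\quad\text{for all }z\in D\cup(D-D),\tag{3.1}$$
$$n_Q-k\le\tilde n_Q\le n_Q\ \text{ for all }Q,\qquad\tilde n_Q\le\tilde n_P\ \text{ whenever }Q\subset P.\tag{3.2}$$
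On $\mathcal E$, the set $D_Q$ has diameter at most $r_Q:=ps_Q$. Put $\sigma(x)=\mathrm{dtm}_{m_0}(x)+\gamma$. The next lemma says that the terminal cells cover the data at resolution $\sigma$.

**Lemma 2.** *The event $\mathcal E$ fails with probability at most $2^{-L}/5$. On $\mathcal E$, the counts are admissible, no cell of level $0$ is terminal, and:*

*(a) if $T$ is terminal and $x\in D_T$, then $s_T\preceq\sigma(x)$;*

*(b) for each $x\in D$ there are a terminal cell $T$ and a point $x'\in D_T$ with $|x-x'|\preceq\sigma(x)$.*

It therefore suffices to estimate the distances between the means of terminal cells.

### 3.2 Sensitivity of the Displacements

An edge $e=(Q,P)$ has displacement $v_e=c_Q-c_P$. Let $g_1,g_2,\dots$ be new independent standard Gaussian vectors, shared by all edges, and let $R_e=p^2s_P$. For $1\le i\le t_e$, define
$$F_{e,i}=\frac1{(n_Q\vee\tilde n_Q)(n_P\vee\tilde n_P)}\sum_{x\in D_Q}\sum_{y\in D_P}\mathrm{clip}\Big(\frac{\langle g_i,x-y\rangle}{R_e}\Big),$$
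where clip truncates to $[-1,1]$. With high probability this equals $\langle g_i,v_e\rangle/R_e$.

**Lemma 3.** *Fix $\Pi$, the $g_i$ and any admissible counts. Inserting one point into any data set changes the vector $(F_{e,i})_{e,i}$ by at most $6\Gamma(p+1)/k$ in $\ell_1$-norm.*

### 3.3 Sensitivity of the Centres

Pure privacy must hold even when $\Pi$ sends distant points to the same cell. We therefore need a robust version of the mean. For a finite multiset $S$ and $r>0$, define
$$w_S(x)=\big(2|S\cap B(x,r)|-|S|\big)_+,\qquad\nu_S=\frac1{|S|}\sum_{x\in S}w_S(x)\,\delta_x ,$$
with $\nu_\emptyset=0$. Let $\tau(S)$ be the total mass of $\nu_S$. Let $\bar c(S)$ be its barycentre, or $0$ if $\tau(S)=0$. If $S$ has diameter at most $r$, then $\tau(S)=|S|$ and $\bar c(S)$ is the mean of $S$.

**Lemma 4.** *Let $S'$ be obtained by inserting one point into $S$. Let $U$ be a linear isometry from a subspace containing $\bar c(S)$ and $\bar c(S')$ into a Euclidean space, and put*
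$$u_S(y)=\min\{\tau(S),kM\}\,\big(1-|y-U\bar c(S)|/r\big)_+ .$$
*Then $\sup_y|u_S(y)-u_{S'}(y)|\le9$.*

## 4 Private Release of the Data up to Isometry

### 4.1 Generating a Privatized Point Cloud

Let $N=48\Gamma M$, $\epsilon'=\epsilon/(108\Gamma)$ and $\lambda=\epsilon'kM$.

**Step 1 (counts).** Draw $\Pi$ and the noisy counts. If the counts are not admissible, output a single point.

**Step 2 (displacements).** Form $\tilde F_{e,i}=F_{e,i}+\mathrm{Lap}(1)$ with independent noise. For edges $e,e'$ and $t=t_e\wedge t_{e'}$, put
$$G_{ee'}=R_eR_{e'}\Big(\frac1t\sum_{i\le t}\tilde F_{e,i}\tilde F_{e',i}-2\cdot\mathbf 1\{e=e'\}\Big).$$

**Step 3 (heavy centres).** For each heavy $Q$, compute $\bar c(D_Q)$ with $r=r_Q$. Choose a linear isometry $U$ from the span of these vectors into $\mathbb R^N$. Independently for each heavy $Q$, draw $Y_Q$ from the ball $B(0,1+r_Q)\subset\mathbb R^N$ with density proportional to $\exp(\epsilon'u_{D_Q})$. Keep only the numbers
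$$H_{QP}=|Y_Q-Y_P|^2-(r_Q^2+r_P^2)(N/\lambda)^2,\qquad Q\ne P.$$

**Step 4 (reconstruction).** Find Euclidean vectors $\hat c_Q$ of norm at most $2$, one for each active cell, that satisfy the following constraints. Here $\hat v_e=\hat c_Q-\hat c_P$ for $e=(Q,P)$.
$$|\langle\hat v_e,\hat v_{e'}\rangle-G_{ee'}|\le2\Theta\,\frac{s_es_{e'}}{\sqrt{t_e\wedge t_{e'}}}\qquad\text{for all edges }e,e',\tag{4.1}$$
$$\big||\hat c_Q-\hat c_P|^2-H_{QP}\big|\le2\Theta\,\frac{(s_Q+s_P)s_W}{\sqrt M}\qquad\text{for all heavy }Q\ne P\text{ and active }W\supseteq Q\cup P.\tag{4.2}$$
This is a semidefinite feasibility problem for the Gram matrix. Output $\hat D=\{\hat c_T:T\text{ terminal}\}$, or a single point if no solution is found.

**Proposition 5.** *The mechanism is well defined and $\epsilon$-DP. With real arithmetic and exact sampling from one-dimensional distributions, it can be implemented in expected time polynomial in $n$, $d$ and $\log(1/\gamma)$.*

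The main point concerns Step 3. Its output law does not depend on $U$, so the centres of two neighbouring data sets can be placed in the same copy of $\mathbb R^N$.

### 4.2 Analysis of the Privatized Diagrams

Define
$$\rho(x)=\gamma+\max_{t\in\{1,\dots,M\}}\frac{\mathrm{dtm}_{tm_0}(x)}{\sqrt t}.$$
Only resolutions between $m_0$ and $\sqrt{m_0}$ occur here, and $m_0\preceq1/(n\epsilon)$.

**Theorem 6 (Accuracy under pure privacy).** *For every data set $D$, with probability at least $1-\gamma$, there is a correspondence between $D$ and $\hat D$ whose elements $(x,\hat x)$ and $(y,\hat y)$ all satisfy*
$$\big||\hat x-\hat y|-|x-y|\big|\preceq\rho(x)+\rho(y).$$
*In that case $\mathrm d_B(\mathcal P_q(\hat D),\mathcal P_q(D))\preceq\max_{x\in D}\rho(x)$ for all $q\ge0$ and both filtrations.*

The proof joins two terminal cells through a common ancestor of size comparable to their distance, and expands the squared distance along this path. Step 3 estimates the contribution of the heavy edges, and Step 2 estimates every other term.

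The theorem is consistent with the constant sensitivity found by Kang et al., because $\rho$ is large at an outlier. The guarantee for points in dense regions is unaffected by such outliers.

**Theorem 7 (Accuracy under approximate privacy).** *Let $0<\delta\le1/2$, and define all parameters using $L=\lceil\log_2(n/(\gamma\delta))\rceil$. There is an $(\epsilon,\delta)$-DP mechanism that satisfies Theorem 6 with $\sigma=\mathrm{dtm}_{m_0}+\gamma$ in place of $\rho$. It runs in expected time polynomial in $n$, $d$, $1/\gamma$ and $\log(1/\delta)$.*

### 4.3 Minimax Rates

Following Chazal et al. (2015), a probability measure $\mu$ with compact support $X_\mu$ is *$(a,b)$-standard* if $\mu(B(x,r))\ge\min\{1,ar^b\}$ for all $x\in X_\mu$ and $r>0$. An example is a distribution on a compact $b$-dimensional submanifold with density bounded below. Put
$$\mathcal R_{\epsilon,\delta}=\inf_{\mathcal M}\sup_\mu\ \mathbb E\,\mathrm d_B\big(\mathcal M(D),\mathcal P_q(X_\mu)\big),\qquad D\sim\mu^{\otimes n}.$$
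Here $\mathcal M$ ranges over $(\epsilon,\delta)$-DP mechanisms and $\mu$ over $(a,b)$-standard measures on the unit ball of $\mathbb R^d$.

**Theorem 8 (Minimax rates).** *Fix $a,b>0$, a degree $q\ge1$ and either filtration. Let $d\ge2q+1$, $n\epsilon\ge1$ and $0<\delta\le\epsilon/2$. Put*
$$\psi=(n\epsilon)^{-1/b}\min\{d,\sqrt{n\epsilon}\}^{(1/b-1/2)_+}.$$
*Then, for an exponent $C$ depending only on $b$,*
$$\psi\lesssim\mathcal R_{\epsilon,0}\lesssim\psi\log^Cn,\qquad\quad(n\epsilon)^{-1/b}\lesssim\mathcal R_{\epsilon,\delta}\lesssim(n\epsilon)^{-1/b}\log^C(n/\delta).$$
*The upper bounds hold for all $q\ge0$ and $d\ge1$. The lower bound $(n\epsilon)^{-1/b}$ also holds for $q=0$.*

For example, when $b=1$ and $d\ge\sqrt{n\epsilon}$, the rate is $(n\epsilon)^{-3/4}$ under pure privacy and $(n\epsilon)^{-1}$ under approximate privacy.

The lower bound uses $t$ cycles in orthogonal subspaces that share one vertex. Moving that vertex writes $t$ bits into the diagram, each at scale $t^{-1/2}$. This accounts for the factor $1/\sqrt t$ in the definition of $\rho$.

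The last result shows that both the passage to isometry classes and the Euclidean structure are needed.

**Proposition 9.** *Fix $a,b>0$ and let $n\epsilon\ge1$.*

*(a) Over $(a,b)$-standard measures on the unit ball of $\mathbb R^d$, every $\epsilon$-DP estimator of $X_\mu$ has worst-case Hausdorff risk $\gtrsim\min\{1,d/(n\epsilon)\}^{1/b}$.*

*(b) There is a finite metric space of diameter at most $1$ on which every $\epsilon$-DP estimator of the Vietoris–Rips diagram $\mathcal P_1(X_\mu)$ has worst-case risk $\gtrsim(n\epsilon)^{-\frac{b+2}{b(b+4)}}$ over $(a,b)$-standard measures.*

For every $b$, the exponent in (b) is strictly smaller than the worst Euclidean exponent, $\min\{1/b,(b+2)/(4b)\}$.

## 5 Discussion

For Euclidean data of intrinsic dimension at least two, privacy changes the minimax rate for Čech and Vietoris–Rips diagrams only by replacing $n$ with $n\epsilon$, up to logarithms. The DTM, which Kang et al. used as the filtration, reappears as the local measure of error.

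The results are theoretical. We have not optimized the logarithmic factors, which are large, and we report no experiments. The running times refer to an idealized model of arithmetic.

Three questions remain open:

- For $q=0$, $b<2$ and large $d$, our pure DP bounds do not match.
- We do not know the exact rate in general metric spaces.
- Smooth manifolds admit faster non-private rates than $n^{-1/b}$. We do not know whether these can be attained privately, up to isometry, in every ambient dimension.

## References

- M. Boedihardjo, T. Strohmer and R. Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Related Fields* 189, 2024.
- T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.* 20, 1998.
- F. Chazal, D. Cohen-Steiner and Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.* 11, 2011.
- F. Chazal, V. de Silva and S. Oudot. Persistence stability for geometric complexes. *Geom. Dedicata* 173, 2014. arXiv:1207.3885.
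- F. Chazal, M. Glisse, C. Labruère and B. Michel. Convergence rates for persistence diagram estimation in topological data analysis. *JMLR* 16, 2015. See also arXiv:1305.6239.
- G. Cormode, C. Procopiuc, D. Srivastava and T. Tran. Differentially private summaries for sparse data. *ICDT*, 2012.
- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork and A. Roth. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
- M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
- Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624, 2026.
- Y. He, T. Strohmer, R. Vershynin and Y. Zhu. Differentially private low-dimensional synthetic data from high-dimensional datasets. arXiv:2305.17148, 2023.
- P. Indyk and T. Wagner. Near-optimal (Euclidean) metric compression. *SODA*, 2017.
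- T. Kang, S. Kim, J. Sohn and J. Awan. Differentially private topological data analysis. arXiv:2305.03609, 2023.
- K. Kenthapadi, A. Korolova, I. Mironov and N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *J. Privacy and Confidentiality* 5, 2013.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- K. Nissim, U. Stemmer and S. Vadhan. Locating a small cluster privately. *PODS*, 2016.
- D. Sheehy. The persistent homology of distance functions under random projection. *SoCG*, 2014.
- E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour and U. Stemmer. FriendlyCore: practical differentially private aggregation. *ICML*, 2022.
- S. Vishwanath and J. Hehir. Signal recovery from random dot-product graphs under local differential privacy. arXiv:2504.17274, 2025.
- R. Zare Moayedi, A. R. Asadi, M. H. Yassaee and G. Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363, 2026.

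## Appendix A. Proofs of the Main Results

We call an event *negligible* if its probability is at most $2^{-L}/10$. Note that $n\le2^L$ and $1/\gamma\le2^L$.

### A.1 Proofs of the Results in Sections 2 and 3

**Proof of Lemma 1.** As in Sheehy (2014), we express enclosing radii through pairwise distances. Let $x_1,\dots,x_v$ be points, with repetitions allowed, and let $w$ range over probability vectors. By the minimax theorem, the squared radius of their smallest enclosing ball is
$$\min_c\max_w\sum_iw_i|x_i-c|^2=\max_w\frac12\sum_{i,j}w_iw_j|x_i-x_j|^2.$$
Suppose each distance changes by at most $\alpha$. By the triangle inequality in $L^2(w\otimes w)$, the radius changes by at most $\alpha/\sqrt2$. Half the diameter changes by at most $\alpha/2$. The second result quoted in Section 2.2 now applies. ∎

Call a level-$j$ cell *deep for* $x$ if it contains the closed $\ell_\infty$-ball of radius $s_{j+1}$ about $\Pi x$.

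**Lemma 10.** *On $\mathcal E$, the following hold for $x\in D$ and $0\le j\le J$.*

*(i) Some level-$j$ cell is deep for every data point within distance $s_{j+1}$ of $x$.*

*(ii) A level-$j$ cell $Q$ that is deep for $x$ contains every level-$(j+1)$ cell containing $\Pi x$. Moreover, $D\cap B(x,s_{j+1})\subseteq D_Q$.*

*(iii) If such a $Q$ is inactive, then $s_Q\preceq\sigma(x)$. If it is light, then $s_Q/\sqrt{t_Q}\preceq\rho(x)$.*

**Proof.** A closed interval of length $4s_{j+1}<s_j/(p+1)$ contains at most one multiple of $s_j/(p+1)$. Hence, in each coordinate, the $\ell_\infty$-ball of radius $2s_{j+1}$ about $\Pi x$ meets a wall of at most one grid. There are $p$ coordinates and $p+1$ grids, so some cell contains this ball. Together with (3.1), this gives (i). Part (ii) follows from the definition and (3.1).

For (iii) we use (3.2). An inactive cell has $n_Q<2k\le m_0n/2$. A light cell has $n_Q<(t_Q+2)k\le t_Qm_0n/2$. By (ii) and (2.1), we get $s_{j+1}\le2\,\mathrm{dtm}_{m_0}(x)$ in the first case and $s_{j+1}\le2\,\mathrm{dtm}_{t_Qm_0}(x)$ in the second. Finally, $s_Q=\Lambda s_{j+1}$. ∎

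**Proof of Lemma 2.** For a fixed $z$, inequality (3.1) fails with probability at most $0.7^p+2pe^{-p^2/2}$. There are at most $2n^2$ vectors $z$, so the failure of (3.1) is negligible for large $C_1$.

The logarithm of the number of cells is $\preceq1$. For large $C_2$, outside a negligible event, every Laplace variable therefore has absolute value at most $\eta=k/(2J+2)$. A level-$j$ cell then satisfies
$$n_Q-(2j+2)\eta\le\tilde n_Q\le n_Q-2j\eta,$$
which gives both parts of (3.2).

Assume $\mathcal E$. Every active cell contains data. Since $s_2=2$, a deep cell of level $0$ or $1$ contains all $n\ge6k$ points, so it is active. In particular, no level-$0$ cell is terminal. The two remaining admissibility conditions follow from $\tilde n_Q\le n_Q$ and
$$\sum_{Q:(Q,P)\text{ an edge}}n_Q\le(p+1)n_P\le(p+1)(\tilde n_P+k)\le2(p+1)\tilde n_P.$$

For (a), let $T$ have level $j$. If $j=J$, then $s_T\le\gamma$. Otherwise take a level-$(j+1)$ cell that is deep for $x$. It meets $T$, so it is inactive, and Lemma 10(iii) applies.

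For (b), let $j$ be the largest level at which some active cell is deep for $x$. Then $s_j\preceq\sigma(x)$, either because $j=J$ or by Lemma 10(iii) at level $j+1$. Starting from this cell, pass to an intersecting active cell of the next level for as long as possible. The process ends at a terminal cell $T$, all of whose points are within $\ell_\infty$-distance $\sum_{i\ge j}s_i\le2s_j$ of $\Pi x$. By (3.1), any $x'\in D_T$ satisfies $|x-x'|\le2ps_j$. ∎

**Proof of Lemma 3.** Let $\mu_Q=(n_Q\vee\tilde n_Q)^{-1}\sum_{x\in D_Q}\delta_x$, a measure of mass at most $1$. If the new point $x_0$ falls in $Q$, the denominator changes from some $u\ge n_Q$ to some $u'\in[u,u+1]$. So $\mu_Q$ changes in total variation norm by at most
$$n_Q(1/u-1/u')+1/u'\le2/u'\le2/\tilde n_Q.$$
Each $F_{e,i}$ is the integral of a fixed function bounded by $1$ against $\mu_Q\otimes\mu_P$. Since $t_e\le\tilde n_Q/k$, the total change is at most
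$$\sum_{(Q,P)}\frac{\tilde n_Q}k\Big(\frac{2\cdot\mathbf 1\{\Pi x_0\in Q\}}{\tilde n_Q}+\frac{2\cdot\mathbf 1\{\Pi x_0\in P\}}{\tilde n_P}\Big)\le\frac{2\Gamma(p+1)}k+\frac{4\Gamma(p+1)}k.$$
The first term uses that a cell lies in at most $p+1$ cells of the previous level. The second uses admissibility. ∎

**Proof of Lemma 4.** Let $v=|S|$, and let primes denote quantities for $S'$. Each old weight is at most $v$ and changes by at most $1$. The new weight is at most $v+1$. Hence, for $v\ge1$,
$$\|\nu-\nu'\|\le\frac{2v+1}{v+1}+v^2\Big(\frac1v-\frac1{v+1}\Big)\le3.$$
The bound is trivial for $v=0$. Thus $|\tau-\tau'|\le3$, which settles the case $\tau\tau'=0$.

Suppose $\tau,\tau'>0$. Take $x$ in the support of $\nu$ or $\nu'$, and $y$ in the support of $\nu'$. The ball $B(x,r)$ contains at least $(v+1)/2$ points of $S'$, and $B(y,r)$ contains more than $(v+1)/2$. The balls therefore meet, so $|x-y|\le2r$. Averaging over $y$ gives $|x-\bar c'|\le2r$. Consequently
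$$\tau|\bar c-\bar c'|=\Big|\int(x-\bar c')\,d(\nu-\nu')(x)\Big|\le6r,$$
and $|u_S-u_{S'}|\le|\tau-\tau'|+\tau|\bar c-\bar c'|/r\le9$. ∎

### A.2 Proofs of the Upper Bounds in Section 4

**Proof of Proposition 5.** Treat $n$ as a public parameter, so that every step makes sense for data sets of any size. We show that each of Steps 1–3 is $\epsilon/6$-DP under insertion or deletion of one point. A replacement is a deletion followed by an insertion, and Step 4 is post-processing, so this gives $\epsilon$-DP.

The counts have $\ell_1$-sensitivity $\Gamma$, which settles Step 1. Lemma 3 settles Step 2 for large $C_2$.

For Step 3, fix $\Pi$, admissible counts, and data sets $D,D'$ differing by one insertion. We claim that the heavy centres of $D$ and $D'$ together span at most $N$ dimensions. This is clear if $M=d$. Otherwise $n/k=6/m_0\le24M^2$, so admissibility allows at most $\Gamma n/(kM)\le N/2$ heavy cells. In particular, $U$ exists.

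Any two choices of $U$ differ by an orthogonal map of $\mathbb R^N$. Such a map preserves the balls $B(0,1+r_Q)$ and all distances. Hence the law of $(H_{QP})$ does not depend on the choice, and we may use one isometry on the joint span for both data sets. At most $\Gamma$ of the utilities then differ, each by at most $9$ by Lemma 4. The privacy loss is at most $18\Gamma\epsilon'=\epsilon/6$.

For the running time, empty cells are handled as in Cormode et al. (2012). In each grid, draw the binomial number of empty active cells. If it exceeds $\Gamma n$, the counts are not admissible. Otherwise draw the positions and counts of these cells from their conditional law.

The density in Step 3 is proportional to $1+(e^{\epsilon'u}-1)$. It is thus a mixture of the uniform law on a ball and a radial law, so it can be sampled directly. Step 4 has polynomially many constraints, and we run the ellipsoid method for polynomially many iterations. Lemma 11 shows that this suffices for accuracy. ∎

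**Lemma 11.** *With probability at least $1-\gamma$, the event $\mathcal E$ holds and the true means $c_Q$ satisfy (4.1) and (4.2) with $\Theta$ in place of $2\Theta$. In that case Step 4 finds a solution.*

**Proof.** Condition on $\Pi$ and on counts for which $\mathcal E$ holds. There are at most $2^{O(L)}$ constraints.

*Constraint (4.1).* Outside a negligible event,
$$|\langle g_i,x-y\rangle|\le p|x-y|\quad\text{for all }x,y\in D\text{ and all }g_i\text{ in use}.\tag{A.1}$$
Then no clipping occurs. Since $\tilde n_Q\le n_Q$, the variable $\tilde F_{e,i}$ equals
$$F^*_{e,i}=\langle g_i,v_e\rangle/R_e+\zeta_{e,i},$$
where $\zeta_{e,i}$ is the Laplace noise. We analyse $F^*$ without conditioning on (A.1).

The products $F^*_{e,i}F^*_{e',i}$ are independent and identically distributed in $i$, with mean $\langle v_e,v_{e'}\rangle/(R_eR_{e'})+2\cdot\mathbf 1\{e=e'\}$. Since $|v_e|\le R_e$, their $L^u$-norm is $O(u^2)$ for $u\ge2$. By the Marcinkiewicz–Zygmund inequality, the centred average of $t$ of them has $L^u$-norm $O(u^{5/2}/\sqrt t)$. Take $u$ to be a large multiple of $L$, and apply Markov's inequality and a union bound. Outside a negligible event,
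$$|G_{ee'}-\langle v_e,v_{e'}\rangle|\preceq s_es_{e'}/\sqrt{t_e\wedge t_{e'}}\quad\text{for all }e,e'.$$

*Constraint (4.2).* For heavy $Q$ we have $\bar c(D_Q)=c_Q$ and $\tau(D_Q)=n_Q\ge kM$. So $Y_Q=Uc_Q+r_QZ_Q$, where $Z_Q$ has density proportional to $e^{-\lambda\min\{|z|,1\}}$ on a ball of radius $1+1/r_Q$ that contains the unit ball. Comparing with the mass of $B(0,1/2)$ gives
$$\mathbb P(|Z_Q|>1)\le(2+2/r_Q)^Ne^{-\lambda/2}.$$

Let $Z^*$ have density proportional to $e^{-\lambda|z|}$ on $\mathbb R^N$. Its direction is uniform and independent of its norm, and $\lambda|Z^*|$ is a sum of $N$ independent standard exponential variables. Hence $\mathbb P(|Z^*|>1)\le2^Ne^{-\lambda/2}$. Conditioned on the unit ball, $Z_Q$ and $Z^*$ have the same law.

Now $\log(2+2/r_Q)\preceq1$, while $\lambda/N=L^{C_2}/(5184\,\Gamma^2)$. For large $C_2$ we therefore have $\lambda\ge N$, and we can couple the $Z_Q$ with independent copies of $Z^*$ so that all of them agree outside a negligible event.

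By Bernstein's inequality and concentration on the sphere, outside another negligible event,
$$\big||Z_Q|^2-(N/\lambda)^2\big|\preceq\frac1{\sqrt N},\qquad|\langle Z_Q,Z_P\rangle|\preceq\frac1{\sqrt N},\qquad|\langle Z_Q,U(c_Q-c_P)\rangle|\preceq\frac{|c_Q-c_P|}{\sqrt N}$$
for all heavy $Q\ne P$. Expanding $|Y_Q-Y_P|^2$ gives
$$\big|H_{QP}-|c_Q-c_P|^2\big|\preceq(s_Q+s_P)\big(|c_Q-c_P|+s_Q+s_P\big)/\sqrt M.$$
If $Q\cup P\subseteq W$, the second factor is $\preceq s_W$. Choosing $C_3$ large proves both constraints. The total failure probability is less than $2^{-L}\le\gamma$.

*Feasibility.* All tolerances are at least $(\gamma/n)^{O(1)}$. So, for some $\xi=(\gamma/n)^{O(1)}$, the feasible set contains the Frobenius ball of radius $\xi$ about the true Gram matrix plus $\xi I$. The feasible set is also bounded, so the ellipsoid method finds a point of it in polynomial time. ∎

We will use the following elementary fact for $u,v\ge0$, $\alpha>0$ and $K\ge1$:
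$$|u^2-v^2|\le K(v+\alpha)\alpha\quad\Longrightarrow\quad|u-v|\le2K\alpha.\tag{A.2}$$
If $v\ge\alpha$, divide by $u+v$. Otherwise use $(u-v)^2\le|u^2-v^2|$.

**Proof of Theorem 6.** Work on the event of Lemma 11. Let $T,T'$ be terminal cells of levels $j,j'\ge1$. Take $x\in D_T$ and $y\in D_{T'}$, and put $\alpha=\rho(x)+\rho(y)$. We first show that
$$\big||\hat c_T-\hat c_{T'}|-|c_T-c_{T'}|\big|\preceq\alpha.\tag{A.3}$$
By Lemma 2(a), $s_T,s_{T'}\preceq\alpha$.

*A common ancestor.* Let $j_0$ be the largest integer with $0\le j_0<\min\{j,j'\}$ and $|x-y|\le s_{j_0+1}$. It exists because $s_1\ge2$. By Lemma 10(i), some cell $W$ of level $j_0$ is deep for both $x$ and $y$. By maximality, either $j_0+1=\min\{j,j'\}$ or $|x-y|>s_{j_0+2}$. In both cases,
$$s_W\preceq|x-y|+\alpha\preceq|c_T-c_{T'}|+\alpha.\tag{A.4}$$

*Two chains.* At each level strictly between $j_0$ and $j$, choose a cell that is deep for $x$. By Lemma 10(ii), these cells form a nested chain from $W$ down to $T$. By (3.2), all of them are active, and their budgets do not increase down the chain. The heavy edges therefore form an initial segment. Let $A$ be the cell at which this segment ends, with $A=W$ if it is empty. Define a chain from $W$ to $T'$ and a cell $A'$ in the same way, using $y$.

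The lower cell of a light edge on these chains is either $T$ or $T'$, or it is a light cell that is deep for $x$ or $y$. By the bound on $s_T,s_{T'}$ and Lemma 10(iii),
$$s_e/\sqrt{t_e}\preceq\alpha\quad\text{for every light edge }e\text{ on the chains}.\tag{A.5}$$
Either $A=T$ or a light edge follows $A$. Hence $s_A\preceq\alpha\sqrt M$, and likewise $s_{A'}\preceq\alpha\sqrt M$.

*Expansion.* The vector $c_T-c_{T'}$ is a signed sum of the displacements along the two chains, and the heavy ones sum to $c_A-c_{A'}$. Therefore
$$|c_T-c_{T'}|^2=|c_A-c_{A'}|^2+\sum_{e,e'\text{ not both heavy}}\pm\langle v_e,v_{e'}\rangle,$$
with at most $4J^2$ terms in the sum. The same identity holds for the reconstructed vectors. We compare the two identities term by term.

If $A=A'$, both first terms vanish. Otherwise some edge is heavy, so $W$, $A$ and $A'$ are all heavy. By (4.2) and Lemma 11, the first terms then differ by at most $3\Theta(s_A+s_{A'})s_W/\sqrt M\preceq\alpha s_W$.

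In a term of the sum, assume $t_e\le t_{e'}$, so that $e$ is light. By (4.1), Lemma 11 and (A.5), the two versions of this term differ by at most $3\Theta s_{e'}s_e/\sqrt{t_e}\preceq\alpha s_W$.

The squared distances thus differ by $\preceq\alpha s_W$. Now (A.4) and (A.2) give (A.3).

*The correspondence.* Relate $x\in D$ to $\hat c_T$ whenever some $x'\in D_T$ satisfies the bound in Lemma 2(b). Every $x$ is related to some $\hat c_T$. Every $\hat c_T$ is related to the points of the nonempty set $D_T$.

Both $\sigma$ and $\rho$ are $1$-Lipschitz, and $\sigma\le\rho$. For a related pair we thus have $\rho(x')\preceq\rho(x)$. By Lemma 2(a), we also have $|x-c_T|\le|x-x'|+ps_T\preceq\sigma(x)$. Applying (A.3) to the points $x'$ and $y'$ and using the triangle inequality proves the distortion bound. Lemma 1 gives the bound on the diagrams. ∎

**Proof of Theorem 7.** Keep Step 1. Let $\mathcal T$ be the set of powers of $4$ between $1$ and $(2+2/s_J)^2$, so that $|\mathcal T|\preceq1$. For each active $Q$, each $t\in\mathcal T$ and each $i\le t$, form
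$$V_{Q,t,i}=\langle g_i,c_Q\rangle+p^2s_Q\sqrt t\,\zeta_{Q,t,i},$$
where the $\zeta_{Q,t,i}$ are independent standard Gaussian variables.

For distinct terminal cells $Q,P$, let $s=\max\{s_Q,s_P\}$ and let $w$ be the $\ell_\infty$-diameter of $Q\cup P$. Since $s\le w\le2+2s$, there is $t\in\mathcal T$ with $\sqrt t\le w/s<2\sqrt t$. Put
$$H'_{QP}=\frac1t\sum_{i\le t}(V_{Q,t,i}-V_{P,t,i})^2-tp^4(s_Q^2+s_P^2).$$
As in Step 4, find and output vectors of norm at most $2$ such that $\big||\hat c_Q-\hat c_P|^2-H'_{QP}\big|\le2\Theta ws$ for all such pairs. The running time is as stated because $\max\mathcal T\preceq\gamma^{-2}$.

*Accuracy.* Condition on $\Pi$ and the counts, and assume $\mathcal E$. The differences in $H'_{QP}$ are independent centred Gaussian variables with variance $|c_Q-c_P|^2+tp^4(s_Q^2+s_P^2)\preceq w^2$. By chi-square concentration, outside a negligible event,
$$\big|H'_{QP}-|c_Q-c_P|^2\big|\preceq w^2/\sqrt t\preceq ws$$
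for all pairs. So the problem is solved as in Lemma 11. By (3.1), $w\preceq|c_Q-c_P|+s$. Then (A.2) shows that the error in the distance is $\preceq s$. Lemma 2(a) gives (A.3) with $\sigma$ in place of $\rho$, and the correspondence is built as before.

*Privacy.* Fix $D,D'$ differing by one replacement. Let $\Omega$ consist of $\Pi$, the $g_i$ and the noisy counts. Its law is $\epsilon/3$-DP. Call $\Omega$ *valid* if (3.1) and (A.1) hold for $D\cup D'$ and every active cell contains at least $k$ points of $D$. The union bounds used above show that, under $D$, the value of $\Omega$ is invalid with probability at most $2^{-L}\le\delta/2$.

Fix a valid $\Omega$. At most $2\Gamma$ means differ between $D$ and $D'$. For active $Q$, the values $\langle g_i,x\rangle$ with $x\in D_Q\cup D'_Q$ lie in an interval of length $p^2s_Q$. Hence $\langle g_i,c_Q\rangle$ changes by at most $p^2s_Q/k$. In units of the noise, the mean of $V$ therefore moves by at most $\sqrt{2\Gamma|\mathcal T|}/k$ in Euclidean norm. For large $C_2$, the two conditional laws satisfy the $(\epsilon/2,\delta/2)$ inequality. Integrating over valid $\Omega$ gives
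$$\mathbb P(\mathcal M(D)\in S)\le\delta/2+e^{\epsilon/2}e^{\epsilon/3}\,\mathbb P(\mathcal M(D')\in S)+\delta/2.\qquad∎$$

**Proof of the upper bounds in Theorem 8.** Take $\gamma=\frac12e^{-\log^2n}$ for the pure mechanism and $\gamma=\frac12n^{-1/b}$ for the approximate one. In both cases $\gamma\lesssim n^{-1/b}$. Output $\mathcal P_q(\hat D)$. The loss is always at most $2$. If $m_0>1$, then $n\epsilon\preceq1$ and the claims are trivial.

Suppose $m_0\le1$. For $t\le M$, let $r_t=(2tm_0/a)^{1/b}$, and take a maximal disjoint family of balls of radius $r_t$ centred in $X_\mu$. Each ball has mass at least $\min\{1,2tm_0\}$, so there are at most $n$ of them. By Chernoff's bound, each contains at least $tm_0n$ sample points, except with probability at most $e^{-m_0n/4}$. A union bound over the balls and over $t$ costs $n^2e^{-m_0n/4}\le\gamma$.

Every point of $X_\mu$ is within $2r_t$ of a centre. Hence $\mathrm{dtm}_{tm_0}\le3r_t$ on $X_\mu$, and $d_H(D,X_\mu)\le3r_1$. It follows that
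$$\max_D\sigma\lesssim m_0^{1/b},\qquad\max_D\rho\lesssim m_0^{1/b}M^{(1/b-1/2)_+}.$$
Since $m_0\preceq1/(n\epsilon)$ and $M\le\min\{d,\sqrt{n\epsilon}\}$, Theorems 6 and 7 and Hausdorff stability give the bounds. The failure events contribute $O(\gamma)$ to the risk. ∎

### A.3 Proofs of the Lower Bounds in Section 4

**Lemma 12.** *For $\omega\in\{\pm1\}^t$, let $\mu_\omega=(1-m)\nu+m\delta_{z_\omega}$, where $mn\epsilon\le t/4$. Suppose a parameter with values in a metric space takes values at pairwise distance at least $\Delta$ on these measures. Then every $\epsilon$-DP estimator has risk at least $\Delta/24$ for some $\omega$.*

**Proof.** Couple the samples $D_\omega$ by using the same draws from $\nu$ and the same positions for the copies of $z_\omega$. With probability at least $1/2$, there are at most $2mn$ such positions. Condition on such an outcome.

The open balls of radius $\Delta/2$ about the parameter values are disjoint. Compare each $D_\omega$ with one fixed $D_{\omega_0}$ by group privacy. The probabilities that $\mathcal M(D_\omega)$ lands in its own ball then sum to at most $e^{2mn\epsilon}\le e^{t/2}$. Their average is at most $(\sqrt e/2)^t<5/6$. The average risk is therefore at least $\frac12\cdot\frac16\cdot\frac\Delta2$. ∎

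**Lemma 13.** *Let $q\ge1$. Put $\ell=q+2$ for the Čech filtration and $\ell=2q+2$ for the Vietoris–Rips filtration. For each $t\ge1$, the ball of radius $2$ in $\mathbb R^{t(\ell-1)}$ contains a set $K$ of $t(\ell-1)$ points and further points $z_\omega$, $\omega\in\{\pm1\}^t$, such that*
$$\mathrm d_B\big(\mathcal P_q(K\cup\{z_\omega\}),\mathcal P_q(K\cup\{z_{\omega'}\})\big)\gtrsim t^{-1/2}\qquad\text{whenever }\omega\ne\omega'.$$

**Proof.** *One cycle.* Every array $u=(u_{ij})_{0\le i<j<\ell}$ close to the all-ones array lists the squared edge lengths of a nondegenerate simplex. We find such an array $u^0$, an entry $u_*$ other than $u_{01}$, and a closed disc $O$ in the plane, with these properties:

1. The disc $O$ lies strictly above the diagonal and strictly below height $1/\sqrt2$.
2. For $u$ near $u^0$, the degree-$q$ diagram of the vertex set has exactly one point $\Phi(u)$ in $O$. The map $\Phi$ is smooth, and $\Phi(u^0)$ is the centre of $O$.
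3. The derivative of $\Phi$ with respect to $(u_{01},u_*)$ is invertible at $u^0$.

Let $\theta>0$ be small, depending on $q$.

For the Čech filtration, give the edges of the facet $\{0,\dots,q\}$ squared length $1+\theta$, and all other edges squared length $1$. Near a regular simplex, every face contains its circumcentre, so the enclosing radii are circumradii. A regular simplex with $v$ vertices and unit edges has squared circumradius $(v-1)/(2v)<1/2$. By symmetry and homogeneity, the derivative of the squared circumradius in each squared edge length is $1/v^2$ there.

The chosen facet has more lengthened edges than any other facet, so it is the last facet to appear. The only $q$-cycle is born at that moment and dies at the circumradius of the whole simplex. Take $u_*=u_{1,q+1}$. The birth does not depend on $u_*$, so the derivative is triangular with nonzero diagonal.

For the Vietoris–Rips filtration, split the vertices into $q+1$ opposite pairs, with $0$ and $1$ in different pairs. Put $u_{01}=1+\theta$. Let $u_*=1+2\theta$ be the entry of one opposite pair. Give the other opposite pairs the value $1+3\theta$, and all remaining entries the value $1$.

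Just before the edge $01$ appears, the complex is the join of a path on four vertices with $q-1$ copies of $S^0$, so it is contractible. That edge completes the boundary of a cross-polytope, which is a $q$-sphere. From the first opposite edge onwards, the complex is a cone. Thus $\Phi(u)=\frac12(\sqrt{u_{01}},\sqrt{u_*})$, and any other point of the diagram is close to $(\frac12,\frac12)$.

In both cases a sufficiently small disc $O$ has the three properties.

*Many cycles.* Let $\kappa>0$ be small, depending on $q$, and put $\beta=\kappa/\sqrt t$. Choose distinct points $\pi_1,\dots,\pi_t\in4\beta\mathbb Z^2$ with $\|\pi_i\|_\infty\le4\kappa$. Form the $i$th array by adding $\pi_i$ to the entries $(u_{01},u_*)$ of $u^0$. Realize it in the $i$th block of $\ell-1$ coordinates, with vertex $0$ at the origin and the other vertices at $y_{i,1},\dots,y_{i,\ell-1}$. Let $K$ be the set of all the $y_{i,j}$.

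Let $z_i$ be the vector in block $i$ with $\langle z_i,y_{i,1}\rangle=-\beta/2$ and $\langle z_i,y_{i,j}\rangle=0$ for $j\ge2$. Then $|z_i|\lesssim\beta$. Put $z_\omega=\sum_i\omega_iz_i$. The number $\zeta=|z_\omega|^2\lesssim\kappa^2$ does not depend on $\omega$, and
$$|z_\omega-y_{i,j}|^2=|y_{i,j}|^2+\zeta+\omega_i\beta\,\mathbf 1\{j=1\}.$$

Points in different blocks are orthogonal, so no edge joins them before radius $1/\sqrt2-O(\kappa)$. Until then the complex is a wedge of $t$ complexes at $z_\omega$, and its reduced homology is the direct sum of theirs. For small $\kappa$, the part of the diagram in $O$ is therefore
$$\{\Psi(\pi_i+(\omega_i\beta,0)):1\le i\le t\}.$$
Here $\Psi(v)$ is the value of $\Phi$ on $u^0$ after adding $\zeta$ to every $u_{0j}$ and adding $v$ to $(u_{01},u_*)$.

By property 3, for small $\kappa$ the map $\Psi$ is bi-Lipschitz on $\{\|v\|_\infty\le5\kappa\}$, with constants depending only on $q$. Its image lies in the concentric half of $O$. The $2t$ points $\pi_i\pm(\beta,0)$ are $2\beta$-separated. So if $\omega_i\ne\omega'_i$, the $i$th point of the first diagram is at distance $\gtrsim\beta$ from the diagonal and from every point of the second diagram. ∎

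**Proof of the lower bounds in Theorem 8.** A finitely supported measure is $(a,b)$-standard if all its atoms have mass at least $m$ and its support has diameter at most $(m/a)^{1/b}$.

Let $1\le t\le\min\{d/(\ell-1),\sqrt{n\epsilon}\}$ be an integer, and put $m=t/(4\ell n\epsilon)$. Scale the configuration of Lemma 13 by $r=cm^{1/b}$, where $c=c(a,b)>0$ is small. Let $\nu$ be uniform on the scaled set $K$, and let $\mu_\omega=(1-m)\nu+m\delta_{rz_\omega}$. Since $t^2\le n\epsilon$, every atom has mass at least $m$. These measures are therefore $(a,b)$-standard and supported in the unit ball. By Lemma 12,
$$\mathcal R_{\epsilon,0}\gtrsim r/\sqrt t\gtrsim(n\epsilon)^{-1/b}\,t^{1/b-1/2}.$$
Take $t=1$ if $b\ge2$, and take $t$ as large as allowed if $b<2$. This gives $\mathcal R_{\epsilon,0}\gtrsim\psi$.

For $(\epsilon,\delta)$-DP, use the two measures with $t=1$. The outputs on adjacent data sets are within total variation distance $e^\epsilon-1+\delta\le3\epsilon$. The two samples can be coupled to differ in $mn$ records on average. So the two output laws are within total variation distance $3\epsilon mn\le1/2$. Le Cam's two-point bound gives risk $\gtrsim r\gtrsim(n\epsilon)^{-1/b}$.

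For $q=0$, apply the same argument to $\delta_0$ and $(1-m)\delta_0+m\delta_z$, with $m=1/(6n\epsilon)$ and $|z|=cm^{1/b}$. ∎

**Proof of Proposition 9.** (a) Put $m=\frac14\min\{1,d/(n\epsilon)\}$ and $r=cm^{1/b}$, with $c$ small. By a volume argument, $B(0,r)$ contains $2^d$ points $z_\omega$ at pairwise distance at least $r/2$. The sets $\{0,z_\omega\}$ are then at pairwise Hausdorff distance at least $r/4$. Apply Lemma 12 with $t=d$ and $\nu=\delta_0$.

(b) Let $t=\lceil(n\epsilon)^{2/(b+4)}\rceil$ and $\beta=1/(100\sqrt t)$. Choose distinct points $\pi_1,\dots,\pi_t\in2\beta\mathbb Z^2$ with $\|\pi_i\|_\infty\le0.02$. Take a point $z$ and points $y_i,y_i',y_i''$ for $i\le t$. Set
$$\mathrm{dist}(z,y_i)=1.1+\pi_{i,1},\qquad\mathrm{dist}(y_i,y_i'')=1.3+\pi_{i,2},$$
$$\mathrm{dist}(y_i,y_i')=\mathrm{dist}(y_i',y_i'')=\mathrm{dist}(y_i'',z)=1,$$
and let all other distances among these points be $1.5$.

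For each $\omega\in\{\pm1\}^t$, add a point $z_\omega$ at distance $\beta$ from $z$ and from every other $z_{\omega'}$. Its remaining distances equal those of $z$, except that its distance to $y_i$ is smaller by $\beta$ when $\omega_i=1$.

This is a metric. A triangle with at most one vertex among $z$ and the $z_\omega$ has all its sides in $[1,1.5]$. Every other triangle has a shortest side $\beta$, and its other two sides differ by at most $\beta$.

Let $\nu$ be uniform on the first $3t+1$ points. Put $m=t/(4n\epsilon)\le1/2$ and $\mu_\omega=(1-m)\nu+m\delta_{z_\omega}$. From radius $\beta/2$ on, $z_\omega$ is adjacent to $z$ and to all other neighbours of $z$. So $z$ can be deleted without changing the degree-$1$ diagram. Each quadrilateral $z_\omega y_iy_i'y_i''$ contributes the point
$$\tfrac12\big(1.1+\pi_{i,1}-\beta\,\mathbf 1\{\omega_i=1\},\ 1.3+\pi_{i,2}\big),$$
and there are no other points. The diagrams are thus at pairwise distance at least $\beta/2$.

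Now scale the space by $r=ct^{-1/b}$. Consider a ball centred in the support of $\mu_\omega$. Unless it is centred at $z_\omega$ with radius below $r\beta$, its mass is at least $1/(8t)$, which is at least $a(1.5r)^b$ for small $c$. In the exceptional case its mass is $m$. Since $t^{2+b/2}\ge n\epsilon$, we have $m\ge a(r\beta)^b$ for small $c$. Hence every $\mu_\omega$ is $(a,b)$-standard. By Lemma 12, the risk is
$$\gtrsim r\beta\gtrsim t^{-1/b-1/2}\gtrsim(n\epsilon)^{-\frac{b+2}{b(b+4)}}.\qquad∎$$
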